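# A Short Termination Proof for Up- and Low-Acceptable Programs with Reliable Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchiori (1996a) states that bounded queries stay bounded and terminate in up-acceptable, weakly up-acceptable and low-acceptable programs. We show that the three statements are false as printed, and prove them under one added hypothesis, *reliability*. It concerns the negated literals of the query and of the acceptable part of the program: the chosen model must not make such a literal false when the program refutes its atom. A single invariant proves all three results, without multiset orderings. The proof covers negation as finite failure. It covers constructive negation when the language has infinitely many constants and pending inequalities are passed to subsidiary trees. In the latter setting the repair is exact: if the printed conclusion holds for all bounded queries, then either every negated literal is reliable or every query terminates.

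## 1. Introduction

A general logic program may have negated atoms in its clause bodies. Negation as finite failure (Clark, 1978) and constructive negation (Chan, 1988) both answer $\neg A$ by running $A$, so both depend on termination.

The standard tools for proving termination are acyclicity (Apt & Bezem, 1991) and acceptability (Apt & Pedreschi, 1993). The first needs only a level mapping. The second exploits the Prolog selection rule, and also needs a model of the program. Marchiori (1996a) combines them: she divides a program into an acyclic part and an acceptable part, and asks for a model of the latter only. Her main results, Theorems 5.5, 6.4 and 7.2, treat three kinds of division. Each asserts that the derivations of a bounded query are finite and contain only bounded queries. The proofs attach a pair or triple of multisets to every query and compare these lexicographically.

Our aim is a simpler proof of these results. We cannot prove the printed statements, because they are false. A propositional program with three clauses refutes Theorems 5.5 and 6.4, and a program with two clauses refutes Theorem 7.2. In both examples a negated literal succeeds although the model says it is false.

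We exclude this by a hypothesis called *reliability*, and then prove both conclusions of all three theorems. For constructive negation we assume infinitely many constants, and we pass pending inequalities to subsidiary trees. Neither convention can simply be dropped. With these conventions, every choice of program, division, level mapping and model for which a printed theorem is true is either covered by our theorem or trivial, in the sense that all queries are bounded and terminate.

The proof has two ingredients. First, we double all levels and add one on the upper part of the program. This makes every required inequality strict, so the three kinds of division can be treated together. Second, each literal carries a counter that drops by one from a call to its body, and the counter always exceeds the modified level. This gives boundedness and finiteness at once.

Section 2 fixes the terminology. Section 3 recalls Marchiori's definitions and gives the counterexamples. Section 4 contains the theorem and its proof. Section 5 gives a syntactic test for reliability and shows that the repair is exact. Section 6 discusses related work.

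## 2. Preliminaries

We work in a fixed language with infinitely many constants. A *literal* is an atom, a negated atom, or a *constraint*. A constraint is an equality $s=t$ or an inequality $\forall(s\neq t)$, where $\forall$ binds some of the variables. Constraints are evaluated in the Herbrand universe. An inequality is *primitive* if some values of its free variables make it true and some make it false.

A *query* is a finite sequence of literals. A *program* is a finite set of clauses $H\leftarrow B$, with $H$ an atom and $B$ a query. A relation, and any literal with that relation, is *defined in* a program if the relation heads one of its clauses. A *valuation* maps all variables to ground terms.

A *level mapping* $|\ |$ sends ground atoms to natural numbers, and $|\neg A|=|A|$. An *interpretation* of a program is a set of ground atoms whose relations occur in that program.

**Lemma 2.1** *Any finitely many primitive inequalities are satisfied by a common valuation.*

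*Proof.* Give the free variables distinct constants that do not occur in the inequalities. Suppose this falsifies $\forall(s\neq t)$. Then $s$ and $t$ become equal for some values of the bound variables. Replacing the new constants by arbitrary ground terms preserves this equality. So the inequality is unsatisfiable, and hence not primitive. □

We now state the rules of `ldcnf`-resolution, that is, constructive negation with the Prolog selection rule. Trees are built top-down, as in (Marchiori, 1996b), but we rely only on the rules given here.

A query that consists of primitive inequalities is a *success*. Any other query has the form $C,L,T$, where $C$ consists of primitive inequalities and the *selected* literal $L$ is not one. Its *resolvents* have the form
$$(C,B,T)\theta .$$

- If $L$ is an atom, there is one resolvent for each clause $H\leftarrow B$, renamed apart, such that $L$ and $H$ have a most general unifier $\theta$.
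- If $L$ is a constraint, then $B$ is empty. A solvable equality has one resolvent, with $\theta$ its most general unifier. A valid inequality has one, with $\theta$ the identity. An unsatisfiable constraint has none.
- If $L=\neg A$, a *subsidiary tree* is built for $C,A$. If its construction ends, its answers are negated. The result is a finite disjunction of sequences $B$ of constraints, and each gives a resolvent with $\theta$ the identity. If there are no answers, the only $B$ is the empty one.

The *tree* of a query includes all subsidiary trees, each root being attached as an extra child of the query that calls it. The tree is finitely branching. A query is *left-terminating* if its tree is finite, and a program is left-terminating if all ground queries are.

To say what negating the answers achieves, let $\sigma$ be a valuation. A *continuation* of $\sigma$ at $Q$ is a resolvent $(C,B,T)\theta$ together with a valuation $\tau$ such that $\theta\tau$ and $\sigma$ agree on the variables of $Q$. If $Q$ has a finite tree, we call $\sigma$ a *solution* of $Q$ when $Q$ is a success satisfied by $\sigma$, or some continuation of $\sigma$ is a solution of its resolvent. This just says that $\sigma$ satisfies a computed answer. The negation step at $C,\neg A,T$ has the following defining property.

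> **(N)** Let $\sigma$ satisfy $C$. Then some continuation of $\sigma$ satisfies its sequence $B$ if and only if $\sigma$ is not a solution of $C,A$.

We describe the meaning of a program $P$ by the semantics of Fitting (1985).

**Definition 2.2 (Provable and Refutable Literals)** The *provable* and the *refutable* ground literals are generated by the following rules. A sequence is called provable if all its literals are, and refutable if at least one is.

- True constraints are provable and false constraints are refutable.
- $\neg A$ is provable if $A$ is refutable, and refutable if $A$ is provable.
- An atom $H$ is provable if some ground instance $H\leftarrow B$ of a clause of $P$ has a provable body. It is refutable if every such instance has a refutable body. □

No literal is both provable and refutable (Fitting, 1985). The next lemma is the standard soundness of constructive negation. We include its proof for completeness.

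**Lemma 2.3** *Let $Q$ have a finite tree. If $\sigma$ is a solution of $Q$, then $Q\sigma$ is provable. Otherwise $Q\sigma$ is refutable.*

*Proof.* We use induction on the size of the tree. The claim is clear for a success, so let $Q=C,L,T$. Each continuation of $\sigma$ yields a ground query $C\sigma,B\theta\tau,T\sigma$. If $C\sigma$ is true, then:

> $L\sigma$ is provable if some $B\theta\tau$ is provable, and refutable if every $B\theta\tau$ is refutable.

For an atom, this holds because the sequences $B\theta\tau$ are exactly the bodies of the ground clause instances with head $L\sigma$. For a constraint, it holds because a continuation exists exactly when $L\sigma$ is true. For a negated atom, it follows from (N) and the induction hypothesis for the subsidiary tree.

Now apply the induction hypothesis to the resolvents. If $\sigma$ is a solution, then some $C\sigma,B\theta\tau,T\sigma$ is provable, and hence so is $Q\sigma$. Otherwise all these sequences are refutable. Then either $C\sigma,T\sigma$ is refutable, or $C\sigma$ is true and every $B\theta\tau$ is refutable. In both cases $Q\sigma$ is refutable. □

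## 3. Up-, Weak Up- and Low-Acceptability

This section restates the definitions of (Marchiori, 1996a) and shows why her theorems need a repair.

For a program $D$, let $Neg_D$ be the least set of relations that contains those negated in $D$ and is closed under passing from the head of a clause of $D$ to its body. A model $I$ of $D$ is *specialized* if it satisfies Clark's completed definitions of the relations in $Neg_D$. That is, an atom with such a relation is in $I$ exactly when it heads a ground instance of a clause of $D$ whose body is true in $I$.

**Definition 3.1 (Acyclic and Acceptable Programs)** A program is *acyclic* if $|H|>|L|$ for every ground clause instance $H\leftarrow B$ and every non-constraint $L$ in $B$. It is *acceptable* w.r.t. a specialized model $I$ if this inequality holds whenever the literals before $L$ are true in $I$. □

**Definition 3.2 (Difference and Extension)** The program $P\ominus R$ results from $P$ by removing the clauses of $R$ and the body literals defined in $R$. A program $P_1$ *extends* $R$ if $R$ mentions no relation defined in $P_1$. It *weakly extends* $R$ if there is a set $S$ of relations with the following property, where $P_S$ denotes the clauses of $P_1$ that define them: both $P_1\setminus P_S$ and $R$ extend $P_S$, and $P_1\ominus P_S$ extends $R\ominus P_S$. □

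Under either kind of extension, no relation is defined in both $P_1$ and $R$. In the weak case, such a relation cannot be defined in $P_S$, since $R$ extends $P_S$. It would therefore be defined in $P_1\ominus P_S$ and occur in $R\ominus P_S$, which is also excluded.

In the next definition $D$ denotes the acceptable part of the program. A literal is *visible* if it is a constraint or its relation occurs in $D$.

**Definition 3.3 (Up-, Weak Up- and Low-Acceptability)** Let $P=P_1\cup R$, and fix a level mapping.

$P$ is *(weakly) up-acceptable* w.r.t. $I$ if:

1. $P_1$ (weakly) extends $R$;
2. $D=P\ominus R$ is acceptable w.r.t. $I$;
3. $R$ is acyclic;
4. in every ground instance $H\leftarrow B$ of a clause of $P_1$, we have $|H|\geq|L|$ for each $L$ in $B$ that is defined in $R$ and whose visible predecessors are true in $I$.

$P$ is *low-acceptable* w.r.t. $I$ if:

1. $P_1$ extends $R$;
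2. $P\ominus R$ is acyclic;
3. $D=R$ is acceptable w.r.t. $I$;
4. in every ground instance $H\leftarrow B$ of a clause of $P_1$, we have $|H|\geq|L|$ for each $L$ in $B$ that is defined in $R$. □

In all cases $I$ is an interpretation of $D$. A clause of $P$ with a visible head becomes a clause of $D$ when its invisible literals are removed.

**Definition 3.4 (Bounded Query)** A query is *bounded* if, over all its ground instances, there is a common bound on the levels of the non-constraint literals whose visible predecessors are true in $I$. □

This is up-boundedness in the first two cases and low-boundedness in the third. We count constraints among the tested predecessors, as acceptability does. Omitting them would only strengthen the hypotheses of the termination claim.

### 3.1 Three Counterexamples

Marchiori's Theorems 5.5, 6.4 and 7.2 concern up-, weakly up- and low-acceptable programs respectively. They assert that the derivations of every bounded query are finite and contain only bounded queries. The first two examples refute this for both forms of negation, independently of our conventions on constraints.

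**Example 3.5 (Theorems 5.5 and 6.4 Fail)** Let $P_1$ consist of clauses 1) and 2) below, and $R$ of clause 3).

```
1) p ← ¬ q, p.
2) q ← r.
3) r ← s.
```

Take $|p|=2$, $|q|=|r|=1$, $|s|=0$ and $I=\{q\}$. The program $D$ consists of clause 1) and the fact `q`, so $I$ is a specialized model of $D$. Since $\neg q$ is false in $I$, acceptability requires only $|p|>|q|$. Moreover $P_1$ extends $R$, $R$ is acyclic, and $|q|\geq|r|$. Thus $P$ is up-acceptable, and hence weakly up-acceptable.

In $P$, however, the atoms $s$, $r$ and $q$ fail. So $\neg q$ succeeds, and the ground query $p$ calls itself forever. □

**Example 3.6 (Theorem 7.2 Fails)** Let $P_1$ be empty and let $R$ be

```
q ← s.
p(f(X)) ← p(X).
```

Let $|q|=1$ and $|s|=0$, and let $|p(t)|$ be the size of $t$. The program is low-acceptable w.r.t. $I=\{q\}$. The query $\neg q,p(X)$ is bounded, because $\neg q$ is false in $I$. Its resolvent $p(X)$ is unbounded and has an infinite derivation. □

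The third example explains our two conventions. Its programs are acceptable, so they satisfy every case of Definition 3.3 with one part empty.

**Example 3.7 (The Conventions)** The program

```
p(a) ← X ≠ a, ¬ p(X).
```

is acceptable w.r.t. $I=\{p(a)\}$, with $|p(a)|=1$ and all other levels $0$. Suppose the subsidiary tree starts from $p(X)$ alone, as the informal description in (Marchiori, 1996a) suggests. Then the query $p(a)$ produces an infinite nest of subsidiary trees. If it starts from $X\neq a,\ p(X)$, it fails finitely.

Next, suppose that $a$ and $b$ are the only ground terms. Then `p ← X ≠ a, X ≠ b, p` is acceptable w.r.t. $I=\emptyset$. Both inequalities are primitive and are never selected, so $p$ has an infinite derivation. □

## 4. Termination

In Examples 3.5 and 3.6, the model contains an atom that the program refutes, and the negation of that atom is trusted to stop the computation. We rule this out.

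**Definition 4.1 (Reliable Literal)** A literal $\neg A$ is *reliable* if no ground instance of $A$ is both in $I$ and refutable in $P$. □

An invisible negated literal is always reliable, since $I$ has no atoms with its relation.

**Theorem 4.2** *Let $P$ be up-acceptable, weakly up-acceptable or low-acceptable, and suppose the negated literals of $D$ are reliable. Let $Q$ be a ground query, or a bounded query whose negated literals are reliable. Then, under the rules of Section 2, the tree of $Q$ is finite and contains only bounded queries.*

*Proof.* Define the *rank* of a ground non-constraint literal by
$$\|L\|=\begin{cases}2|L|+1&\text{if $L$ is defined in $P_1$,}\\ 2|L|&\text{otherwise.}\end{cases}$$
Say that a ground literal *blocks* if it is visible and false in $I$, unless it is $\neg A$ with $A$ refutable. By reliability, this exception never applies to an instance of a literal of $D$ that is false in $I$. A non-constraint literal in a ground sequence is *reached* if no earlier literal blocks.

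Every ground instance $H\leftarrow B$ of a clause of $P$ has two properties.

**(a)** *If $L$ is reached in $B$, then $\|L\|<\|H\|$.*

Each inequality required by Definition 3.3 is either unconditional, or conditional on the truth of earlier literals that come from $D$. These literals do not block, so they are true. Hence $|L|<|H|$, except when $H$ is defined in $P_1$ and $L$ in $R$, where $|L|\leq|H|$. In both cases the rank decreases.

**(b)** *If $H$ blocks, then so does some literal of $B$.*

Since $H$ is visible, removing the invisible literals gives an instance of a clause of $D$. As $I$ is a model of $D$ and $H$ is false in $I$, some remaining literal is false in $I$. That literal blocks.

*The invariant.* By the assumption on $Q$, some natural number $k$ exceeds the rank of every reached literal in every ground instance of $Q$. Give each non-constraint literal of $Q$ the *counter* $k$. When an atom with counter $j$ is resolved, give the non-constraint literals of the clause body the counter $j-1$. All other counters are inherited, and the atom $A$ in a subsidiary root inherits the counter of $\neg A$. We claim:

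> **(∗)** In every ground instance of every query of the tree, each reached literal has rank less than its counter.

This holds for $Q$. Suppose it holds for $C,L,T$. If $L=\neg A$, it also holds for the subsidiary root $C,A$, because $A$ has the same predecessors, rank and counter as $\neg A$.

Now take a ground instance $C\sigma,B\sigma,T\sigma$ of a resolvent $(C,B,T)\theta$, where $\sigma=\theta\tau$ for a valuation $\tau$. Consider a reached literal in it.

- Suppose the literal lies in $B\sigma$. Then $L$ is an atom, $L\sigma\leftarrow B\sigma$ is a clause instance, and $L\sigma$ is reached in $(C,L,T)\sigma$. By (a) the rank has dropped by at least one, while the counter has dropped by exactly one.
- Suppose the literal lies in $T\sigma$. Then nothing in $C\sigma,B\sigma$ blocks, and it follows that $L\sigma$ does not block. For an atom this is (b). For a constraint, $L\sigma$ is true. For $L=\neg A$, the constraints $C\sigma,B\sigma$ are true, so $A\sigma$ is refutable by (N) and Lemma 2.3. The literal was therefore already reached in $(C,L,T)\sigma$, with the same counter.

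This proves (∗).

*Boundedness.* A non-constraint literal whose visible predecessors are true in $I$ is reached. By (∗), its level is less than $k$.

*Finiteness.* By Lemma 2.1, a selected non-constraint literal is reached in some ground instance. So its counter is positive by (∗), and no counter ever becomes negative.

Let $m$ bound the length of the clause bodies. Give a literal with counter $j$ the weight $(2m+1)^j$, doubled if the literal is negated, and give constraints weight $0$. Resolving an atom lowers the total weight, since $2m(2m+1)^{j-1}<(2m+1)^j$. So does resolving a negated atom or entering its subsidiary tree. Resolving a constraint keeps the weight and shortens the query. Hence every path is finite, and by König's lemma so is the tree. □

In the two up-acceptable cases, condition 1 was used only to know that no relation is defined in both parts. The theorem therefore holds under that weaker condition, and the two parts may even be mutually recursive.

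The same proof applies to two other treatments of negation.

**Corollary 4.3** *Under the hypotheses of Theorem 4.2 on $P$ and $Q$, its conclusion also holds in the following settings.*

1. *Negation as finite failure is used, $P$ and $Q$ contain no constraints, and the language is arbitrary.*
2. *Subsidiary trees start from $A$ alone, and whenever $\neg A$ is selected after $C$, either $A$ and $C$ share no variable or all ground instances of $A$ have the same level.*

*Proof.* In the first setting $C$ is always empty, so Lemma 2.1 is not needed. A floundering query is a leaf. A literal $\neg A$ is removed only when the ground atom $A$ finitely fails. Such an atom is refutable, by the three-valued soundness of negation as failure (Kunen, 1989). This replaces the appeal to (N) and Lemma 2.3.

In the second setting, (N) refers to the solutions of $A$, and Lemma 2.3 keeps its proof. Only the passage of (∗) to a subsidiary root needs checking. By Lemma 2.1 and the assumption, every ground instance of $A$ has the level of some $A\sigma$ with $C\sigma$ true. The literal $\neg A\sigma$ is reached, so its rank is less than its counter. □

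## 5. Reliability

Reliability refers to the whole program $P$, whereas Marchiori's method is meant to need semantic information about $D$ only. The following test needs no further semantic information.

**Proposition 5.1** *Let $P$ satisfy a case of Definition 3.3. Suppose the clauses of $P$ that define relations in $Neg_D$ contain only visible literals. Then every negated literal with its relation in $Neg_D$ is reliable.*

*Proof.* The programs $P$ and $D$ have the same clauses for the relations in $Neg_D$, and the bodies of these clauses mention only such relations and constraints. Since $I$ is specialized, an atom with such a relation is in $I$ exactly when one of its ground clause bodies is true in $I$. Induction on Definition 2.2 now shows that, for these relations, provable literals are true in $I$ and refutable literals are false in $I$. □

The assumption always holds in the low-acceptable case. In the other two cases it says that forming $P\ominus R$ deletes nothing from the definitions of the relations in $Neg_D$. Theorem 4.2 therefore gives the following.

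**Corollary 5.2** *Let $P$ be low-acceptable, or let it be (weakly) up-acceptable and satisfy the assumption of Proposition 5.1. Under the rules of Section 2, $P$ is left-terminating. Moreover, if $Q$ is bounded and its visible negated literals have their relations in $Neg_D$, then the tree of $Q$ is finite and contains only bounded queries.*

**Example 5.3** Marchiori illustrates her three theorems with the programs PLANNING, HAMILTONIAN and SPECIALIZE. For the first two, $Neg_D=\{member\}$, and the clauses for $member$ lose no literal. The third is the low-acceptable case. So all three divisions pass the test. □

Finally, we determine exactly when the printed theorems are true.

**Proposition 5.4** *Let $P$ satisfy a case of Definition 3.3. Under the rules of Section 2, the following are equivalent.*

1. *The tree of every bounded query is finite and contains only bounded queries.*
2. *Every negated literal is reliable, or every query is bounded and left-terminating.*

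*Proof.* The first alternative in 2 implies 1 by Theorem 4.2, and the second does so trivially.

Conversely, assume 1, and suppose some negated literal is unreliable. Then some ground atom $A\in I$ is refutable. Let $Q$ be any query. The query $\neg A,Q$ is bounded, because $\neg A$ is ground, visible and false in $I$. So its tree is finite, and hence so is the tree of $A$.

If $A$ had an answer, it would have a solution by Lemma 2.1, and would be provable by Lemma 2.3. This is impossible, since $A$ is refutable. Thus $Q$ is the resolvent of $\neg A,Q$. By 1, it is bounded and left-terminating. □

## 6. Conclusion

The termination theorems for up-, weakly up- and low-acceptable programs fail as printed. With reliable negated literals, and the stated conventions for constructive negation, all three follow from one invariant relating a rank to a counter. We are not aware of an earlier record of the failure. We have not examined the incremental method in Section 8 of (Marchiori, 1996a).

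We close with the origins of the ideas used. Testing a level inequality only when the preceding literals hold in a model is due to Apt and Pedreschi (1993), whose proof uses multisets. Merging the level mappings of modules, and making weak inequalities strict by an offset, goes back to their work on programs without negation (Apt & Pedreschi, 1994). Our rank is a variant of that device. Treating the bound of a query as the level of an imaginary clause head appears in (Pedreschi, Ruggieri, & Smaus, 2002), and replacing a multiset by a sum of powers is folklore. The use of an infinite language follows Kunen (1987), and passing constraints to subsidiary computations follows Stuckey (1995).

Two later papers are closest to ours. Bossi, Cocco, Etalle and Rossi (2002) avoid multisets by induction on the level of a call. They treat negation as failure, use a specialized model of the whole program, and assume in their general theorem that the calls stay bounded, which here is a conclusion. Drabent and Miłkowska (2005) generalize acceptability by judging positive and negative literals against different approximations of the program. Our blocking literals apply the same principle.
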